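\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LOC}{\mathrm{LOC}}
\newcommand{\oE}{\overline{E}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\EE}{\mathbb{E}}

\title{On the Existence and the Cost of Weak Prices in Energy Markets with Non-Merchant Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a market with non-merchant storage is cleared one interval at a time, its prices can be \emph{weak}: they fail to support the storage schedule, although all end-of-interval storage levels are optimal. Fr\"olke et al.\ gave a sufficient condition for this, with two intervals, one node, one lossless storage and distinct bids. We give a necessary and sufficient condition for arbitrary linear bids, any number of intervals, and any number of lossy, rate-limited storage systems on a DC network.

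We then show that an operator who knows the optimal levels, but not the future bids, cannot always avoid weak prices, and we determine the worst-case lost opportunity cost. Suppose that stored energy is worth between $0$ and $M$ per unit and that capacities are at most $\oE$. Cut each storage schedule into stretches wherever the storage is empty or full. Per stretch that contains a boundary between intervals, the best possible guarantee on radial networks is exactly $M\oE/2$. On general networks with $n$ storage systems and at most $L$ boundaries per stretch, it is of order $M\oE\sqrt{\min\{n,L\}}$, where the upper bound for $L>n$ uses a recent algorithm for chasing nested convex bodies. Finally, selecting among the clearing prices can guarantee cost recovery on radial networks, but not on a ring of four nodes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Storage systems that hold energy for days or months have to be scheduled by markets that are cleared for much shorter intervals. One option is to treat them as \emph{non-merchant} assets, which submit no bids and are dispatched by the market operator in the same way as transmission lines \cite{Singhal,Taylor,Munoz}. If the whole horizon is cleared at once, marginal prices support the resulting schedule \cite{Jiang}. In practice the horizon is split, and a storage level has to be imposed at the end of each interval.

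Fr\"olke, Prat, Pinson, Lusby and Kazempour \cite{Frolke} showed that imposing the optimal level preserves the dispatch but can enlarge the set of prices. They call a dual solution \emph{weak} if its prices do not support the storage schedule. Their Theorem~1 concerns two intervals, one node, one lossless storage without rate limits, and pairwise distinct bids. It states that a weak dual solution exists if the full-horizon price is the same on both sides of the split and changes at some later time. They point out that this condition is not necessary, and they leave convex bids to future work. Related price inconsistencies in look-ahead dispatch are described by Hua et al.\ \cite{Hua}. Biggar and Hesamzadeh \cite{Biggar} attribute them to linear costs and utilities.

Existing remedies need more information or change the clearing. The method of \cite{Frolke} uses the exact future value of stored energy, and those of \cite{Hua} rely on look-ahead. Virtual linking bids \cite{Prat} ensure cost recovery for a storage, but may leave it above its target level. In rolling-window dispatch under uncertainty, uniform prices cannot always remove lost opportunity costs \cite{Guo} or bid cost recovery payments \cite{Yu}, and prices can be chosen to minimize the expected lost opportunity cost in a given stochastic model \cite{Cho}. The setting of \cite{Frolke} is different, because the dispatch is optimal in hindsight and supporting prices exist. It is remarked there that the operator may not yet know which price to select. To our knowledge, the cost of this has not been determined.

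Our first contribution, Theorem~\ref{thm:main}, is a necessary and sufficient condition for weak prices. It allows arbitrary linear bids, any number of intervals, a DC network, and any number of storage systems with losses and rate limits. It also extends to separable convex bids. For linear bids, and a dispatch in the relative interior of the optimal set, the theorem gives the exact number of dimensions that splitting adds to the price set. When this number is positive, \emph{almost every} split-horizon price is weak. The theorem of \cite{Frolke} follows as a special case, together with a converse (Corollary~\ref{cor:source}).

Our second contribution strengthens the conclusion, from the existence of weak prices to the impossibility of avoiding them. We let the operator know the optimal levels and all bids up to the current interval, and we assume that the value of stored energy lies in a known range $[0,M]$. We find the least worst-case lost opportunity cost exactly in the model of \cite{Frolke} (Theorem~\ref{thm:two}), with the optimal constant on radial networks (Theorem~\ref{thm:radial}), and up to an absolute factor on general networks (Theorem~\ref{thm:meshed}). The last two results also show that price selection can always restore cost recovery on radial networks, and that one loop can prevent this.

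The proofs borrow strict complementarity \cite{GT}, the idea of a lattice of equilibrium prices \cite{SS}, and the use of Hadamard matrices in lower bounds for convex body chasing \cite{Bubeck}. One upper bound in Theorem~\ref{thm:meshed} uses the chasing algorithm of the preprint \cite{Chen}. With the earlier algorithm of \cite{Bubeck}, that bound is larger by a factor $O(\sqrt{\log 2n})$, where $n$ is the number of storage systems.

Section~\ref{sec:model} sets up the market. Section~\ref{sec:weak} characterizes weak prices, and Section~\ref{sec:restore} determines how far their effects can be reduced. Section~\ref{sec:conclusion} concludes. The appendices contain the nomenclature and the proofs of the lemmas.

\section{Market Model and Definitions}\label{sec:model}

The horizon $\mathcal T=\{1,\dots,T\}$ consists of $K\ge2$ consecutive market intervals $\mathcal T_1,\dots,\mathcal T_K$, which end in periods $H_1<\dots<H_K=T$. The elements of $\mathcal H=\{H_1,\dots,H_{K-1}\}$ are called \emph{boundaries}. We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

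\subsection{Storage Model}

There are $n$ storage systems. Storage $s$ is located at node $i(s)$, has capacity $\oE_s>0$, and starts at a given level $e_{s0}\in[0,\oE_s]$. For all $t\in\mathcal T$,
\begin{subequations}\label{eq:storage}
\begin{align}
&e_{st}=e_{s,t-1}+\eta^\rc_s b^\rc_{st}-b^\rd_{st}/\eta^\rd_s \qquad :(\rho_{st})\label{eq:dynamics}\\
&0\le e_{st}\le\oE_s,\qquad 0\le b^\rc_{st}\le\overline R^\rc_s,\qquad 0\le b^\rd_{st}\le\overline R^\rd_s .
\end{align}
\end{subequations}
Here $b^\rc_{st}$ and $b^\rd_{st}$ are the energies charged and discharged, and the efficiencies $\eta^\rc_s,\eta^\rd_s$ lie in $(0,1]$. As usual in convex models, simultaneous charging and discharging is not excluded. The final level is free.

A storage is \emph{ideal} if both efficiencies equal one and both rate limits exceed $\oE_s$. It can then follow any path of levels in $[0,\oE_s]$. The model of \cite{Frolke} has one ideal storage.

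\subsection{Market-Clearing Formulation}

The network is connected. Line $ij$ has susceptance $Y_{ij}>0$ and limit $\overline F_{ij}$, and one voltage angle is fixed at zero in each period. The network is \emph{radial} if it is a tree, possibly a single node. Node $i$ has generators $\mathcal G_i$ and loads $\mathcal L_i$, which bid truthfully. The \emph{full-horizon problem} is
\begin{subequations}\label{eq:market}
\begin{align}
\max_{\x}\quad& W(\x)=\sum_{t}\Big(\sum_l U_{lt}d_{lt}-\sum_g C_{gt}p_{gt}\Big)\\
\text{s.t.}\quad&\sum_{g\in\mathcal G_i}p_{gt}-\sum_{l\in\mathcal L_i}d_{lt}+\sum_{s:\,i(s)=i}(b^\rd_{st}-b^\rc_{st})-\sum_jY_{ij}(\theta_{it}-\theta_{jt})=0\quad:(\lambda_{it})\label{eq:balance}\\
&0\le p_{gt}\le\overline P_{gt},\quad 0\le d_{lt}\le\overline D_{lt},\quad |Y_{ij}(\theta_{it}-\theta_{jt})|\le\overline F_{ij},\quad\eqref{eq:storage}.\label{eq:private}
\end{align}
\end{subequations}
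We write \eqref{eq:balance} as $A\x=0$. The constraints \eqref{eq:private} define a polytope $\mathcal P$. It is the product of the feasible sets of the participants, among which we count the network.

Let $\mathcal O$ be the set of optimal solutions, and fix $\x^*\in\mathcal O$. Let $B\x=(e_{st})_{s\le n,\,t\in\mathcal H}$ be the vector of boundary levels. The \emph{split-horizon problem with perfect foresight} is \eqref{eq:market} with $\mathcal P$ replaced by
\[
\mathcal P'=\{\x\in\mathcal P: B\x=B\x^*\}.
\]
It separates into $K$ independent clearings, and $\x^*$ remains optimal.

\subsection{Dual Problem and Pricing}

At prices $\lambda$, the profits of the participants add up to $\pi_\lambda(\x)=W(\x)+\lambda^\top A\x$. By linear programming duality, the sets of optimal prices of the full- and split-horizon problems are the polyhedra
\[
\Lambda^*=\{\lambda:\x^*\text{ maximizes }\pi_\lambda\text{ on }\mathcal P\},\qquad
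\Lambda'=\{\lambda:\x^*\text{ maximizes }\pi_\lambda\text{ on }\mathcal P'\}.
\]
We have $\emptyset\ne\Lambda^*\subseteq\Lambda'$. The set $\Lambda'$ depends on the choice of $\x^*$ only through $B\x^*$.

The multiplier $\rho_{st}$ is the value of stored energy. We set $\rho_{s,T+1}=\lambda_{i,T+1}=0$ and define
\begin{align*}
\psi_{st}(b^\rc,b^\rd)&=(\eta^\rc_s\rho_{st}-\lambda_{i(s)t})\,b^\rc+(\lambda_{i(s)t}-\rho_{st}/\eta^\rd_s)\,b^\rd,\\
\phi_{st}(u)&=\max_{0\le e\le\oE_s}u\,(e-e^*_{st})=(\oE_s-e^*_{st})\,u^++e^*_{st}\,u^- .
\end{align*}
The function $\phi_{st}$ is non-negative, convex, subadditive and $\oE_s$-Lipschitz. A pair $(\lambda,\rho)$ is \emph{locally optimal} in period $t$ if $\x^*$ maximizes the period-$t$ profit of each generator, each load and the network, and maximizes each $\psi_{st}$ subject to the rate limits.

\subsection{Market Properties}

The \emph{lost opportunity cost} of a participant is its largest feasible profit minus its profit at $\x^*$. The sum over all participants is
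\[
\LOC(\lambda)=\max_{\x\in\mathcal P}\pi_\lambda(\x)-\pi_\lambda(\x^*).
\]
Prices \emph{support} the dispatch if this sum is zero, that is, if $\lambda\in\Lambda^*$. \emph{Cost recovery} holds if every participant has a non-negative profit over $\mathcal T$.

\begin{definition}[Weak price]
A price vector is \emph{weak} if it belongs to $\Lambda'\setminus\Lambda^*$.
\end{definition}

On $\Lambda'$ only storage systems can have a lost opportunity cost. Weak prices are therefore exactly the prices of the weak dual solutions of \cite{Frolke}. The next lemma states the optimality conditions in the form that we use.

\begin{lemma}\label{lem:kkt}
We have $\lambda\in\Lambda^*$ if and only if there is a $\rho$ such that $(\lambda,\rho)$ is locally optimal in every period and
\begin{equation}\label{eq:link}
\phi_{st}(\rho_{s,t+1}-\rho_{st})=0\qquad\text{for all }s
\end{equation}
holds for all $t\in\mathcal T$. The same is true of $\Lambda'$, with \eqref{eq:link} required only for $t\notin\mathcal H$. For an ideal storage $s$, local optimality implies $\rho_{st}=\lambda_{i(s)t}$, and its lost opportunity cost at arbitrary prices is
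\begin{equation}\label{eq:ideal}
\sum_{t\in\mathcal T}\phi_{st}(\lambda_{i(s),t+1}-\lambda_{i(s)t}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:kkt}.
\end{proof}

\section{Weak Prices in the Multi-Interval Market Clearing}\label{sec:weak}

We begin with an example which shows why the criterion has to change when rate limits are present. We then prove the general result and specialize it.

\subsection{Illustrative Example: Effect of a Rate Limit}\label{sec:example}

Consider one node, two intervals of one period each, and an empty ideal storage of capacity $2$. In period 1 there is no load, one unit is offered at price $2$, and two units are offered at price $10$. In period 2 there is a load of three units with utility $12$, and four units are offered at a price $\beta\in(2,10)$. Whatever $\beta$ is, the optimal level is $e_1^*=1$, and
\[
\Lambda^*=\{(\beta,\beta)\},\qquad \Lambda'=[2,10]\times\{\beta\}.
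\]
Splitting adds one dimension, and all split-horizon prices but one are weak.

Now limit charging to $1/2$ per period. The level $e_1^*=1/2$ is still strictly between its bounds, and still $\rho_1=\rho_2=\beta$. However, the cheap generator now sets the first price, so $\Lambda'=\Lambda^*=\{(2,\beta)\}$. Equal storage values on both sides of the boundary no longer lead to a weak price.

\subsection{Characterization of Weak Prices}

\begin{definition}[Neutral deviation]
For $\lambda\in\Lambda^*$, the cone of \emph{neutral deviations} is
\[
\mathcal C(\lambda)=\{\alpha(\x-\x^*):\alpha\ge0,\ \x\text{ maximizes }\pi_\lambda\text{ on }\mathcal P\}.
\]
A deviation $v\in\mathcal C(\lambda)$ is \emph{replaceable} if $Av=Aw$ for some $w\in\mathcal C(\lambda)$ with $Bw=0$.
\end{definition}

A neutral deviation is thus a change of schedules to which all participants are indifferent. It is replaceable if the same change in nodal injections can be obtained neutrally without moving any boundary level.

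\begin{definition}[Stretch]
For each storage $s$, cut $\mathcal T$ after every period $t$ with $e^*_{st}\in\{0,\oE_s\}$. The resulting blocks are the \emph{stretches} of $s$. Interval $k$ is \emph{flexible} for a stretch $\sigma$ of $s$ if
\begin{enumerate}
\item $b^{\rc*}_{st}$ or $b^{\rd*}_{st}$ is strictly between its bounds for some $t\in\sigma\cap\mathcal T_k$, or
\item $k=K$, $T\in\sigma$ and $0<e^*_{sT}<\oE_s$.
\end{enumerate}
\end{definition}

Let $f_\sigma$ be the number of flexible intervals of $\sigma$, and put
\[
r=\sum_\sigma(f_\sigma-1)^+,\qquad q=\dim B\mathcal O,
\]
where the sum runs over the stretches of all storage systems. Note that $q=0$ exactly when the optimal boundary levels are unique.

\begin{lemma}\label{lem:rank}
Let $\mathcal F$ be the smallest face of $\mathcal P$ containing $\x^*$, and let $\mathcal V$ be the linear span of $\mathcal F-\x^*$. Then $\dim B\mathcal V=r$.
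\end{lemma}
\begin{proof}
See Appendix~\ref{ap:rank}.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any market \eqref{eq:market}.
\begin{enumerate}
\item[(a)] The split-horizon problem with perfect foresight admits a weak price if and only if some $\lambda\in\Lambda^*$ has a neutral deviation that is not replaceable.
\item[(b)] If $\x^*$ lies in the relative interior of $\mathcal O$, then
\begin{equation}\label{eq:dim}
\dim\Lambda'=\dim\Lambda^*+r-q .
\end{equation}
In this case, $r>q$ implies that almost every $\lambda\in\Lambda'$ is weak, with respect to Lebesgue measure on the affine hull of $\Lambda'$. If moreover $\Lambda^*$ is a single point, a weak price exists if and only if $r>q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda\in\Lambda^*$. Call $\mu$ a feasible direction of a set at $\lambda$ if $\lambda+\varepsilon\mu$ lies in the set for all small $\varepsilon>0$. For every $\x$,
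\[
\pi_{\lambda+\varepsilon\mu}(\x)-\pi_{\lambda+\varepsilon\mu}(\x^*)=\big(\pi_\lambda(\x)-\pi_\lambda(\x^*)\big)+\varepsilon\,\mu^\top A(\x-\x^*).
\]
Membership of $\lambda+\varepsilon\mu$ in $\Lambda^*$, or in $\Lambda'$, means that this is non-positive at the finitely many vertices of $\mathcal P$, or of $\mathcal P'$. At a vertex that does not maximize $\pi_\lambda$, it is negative for small $\varepsilon$. At the other vertices the first term vanishes. The maximizers in $\mathcal P'$ generate the cone $\mathcal C(\lambda)\cap\ker B$. Therefore
\begin{align}
\mu\text{ is a feasible direction of }\Lambda^*\text{ at }\lambda&\iff \mu^\top Av\le0\quad\forall v\in\mathcal C(\lambda),\label{eq:dirfull}\\
\mu\text{ is a feasible direction of }\Lambda'\text{ at }\lambda&\iff \mu^\top Aw\le0\quad\forall w\in\mathcal C(\lambda)\cap\ker B.\label{eq:dirsplit}
\end{align}

(a) Suppose that $v\in\mathcal C(\lambda)$ is not replaceable. Then $Av$ lies outside the polyhedral cone $A(\mathcal C(\lambda)\cap\ker B)$. Farkas' lemma gives a $\mu$ that satisfies \eqref{eq:dirsplit} and has $\mu^\top Av>0$. Hence $\lambda+\varepsilon\mu$ is weak for all small $\varepsilon>0$.

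Conversely, let $\lambda'$ be weak. On a segment from a point of $\Lambda^*$ to $\lambda'$, let $\lambda$ be the last point of the closed set $\Lambda^*$. The segment lies in $\Lambda'$, so $\mu=\lambda'-\lambda$ satisfies \eqref{eq:dirsplit} and violates \eqref{eq:dirfull}. Some $v\in\mathcal C(\lambda)$ thus has $\mu^\top Av>0$, and by \eqref{eq:dirsplit} it is not replaceable.

(b) Every solvable linear program has an optimal dual solution whose multipliers are positive on all inequalities that are tight throughout the primal optimal set \cite{GT}. Here these are exactly the inequalities that are tight at $\x^*$. Let $\lambda^\circ$ be the price vector of such a solution. For $\x\in\mathcal P$, the difference $\pi_{\lambda^\circ}(\x^*)-\pi_{\lambda^\circ}(\x)$ is the sum of the multipliers times the slacks at $\x$. So the set of maximizers of $\pi_{\lambda^\circ}$ is the face $\mathcal F$ of Lemma~\ref{lem:rank}, and $\mathcal O=\mathcal F\cap\ker A$. Since $\x^*$ is in the relative interior of $\mathcal F$,
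\[
\mathcal C(\lambda^\circ)=\mathcal V,\qquad q=\dim B(\mathcal V\cap\ker A).
\]
A convex set has the same dimension as its cone of feasible directions at any of its points. By \eqref{eq:dirfull} and \eqref{eq:dirsplit}, these cones at $\lambda^\circ$ are the orthogonal complements of $A\mathcal V$ and of $A(\mathcal V\cap\ker B)$. Thus
\[
\dim\Lambda'-\dim\Lambda^*=\dim A\mathcal V-\dim A(\mathcal V\cap\ker B).
\]
Computing the rank of $v\mapsto(Av,Bv)$ on $\mathcal V$ in two ways gives
\[
\dim A\mathcal V+\dim B(\mathcal V\cap\ker A)=\dim B\mathcal V+\dim A(\mathcal V\cap\ker B).
\]
With Lemma~\ref{lem:rank}, this proves \eqref{eq:dim}. If $r>q$, then $\Lambda^*$ has measure zero in the affine hull of $\Lambda'$. If $\Lambda^*$ is a point, then $\Lambda'\ne\Lambda^*$ is equivalent to $\dim\Lambda'>0$.
\end{proof}

When $q=0$, the hypothesis of part (b) is no restriction, because all choices of $\x^*$ give the same $\Lambda'$. Almost all prices are then weak as soon as one stretch has two flexible intervals. In Section~\ref{sec:example} we have $q=0$, and the rate limit lowers $r$ from $1$ to $0$.

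\subsection{Ideal Storage and Convex Bids}

An ideal storage can realize any feasible net charge with both $b^\rc$ and $b^\rd$ strictly between their bounds. In the relative interior of $\mathcal O$, every interval that meets one of its stretches is therefore flexible. If all storage systems are ideal, $r$ is thus the number of pairs $(s,t)$ with $t\in\mathcal H$ and $0<e^*_{st}<\oE_s$. At a single node, part (a) also takes a simple form.

\begin{corollary}\label{cor:source}
Consider one node and one ideal storage, and let all cost and utility bids be pairwise distinct.
\begin{enumerate}
\item[(i)] If a weak price exists, then $\lambda_H=\lambda_{H+1}$ for some $\lambda\in\Lambda^*$ and $H\in\mathcal H$.
\item[(ii)] If $\lambda_H=\lambda_{H+1}$ for some $\lambda\in\Lambda^*$ and $H\in\mathcal H$, then a weak price exists, except possibly when $\lambda_H=\dots=\lambda_T=0$ and some bid equals zero.
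\end{enumerate}
\end{corollary}
\begin{proof}
Up to a constant, the storage profit is $\sum_t(\lambda_{t+1}-\lambda_t)e_t$. A neutral deviation can therefore change $e_t$ only if $\lambda_t=\lambda_{t+1}$. It can change the quantity of a generator or load only if its bid equals the price. A deviation that is not replaceable has $Bv\neq0$, so Theorem~\ref{thm:main}(a) gives (i).

For (ii), let $H=H_k$, and let $\mathcal X$ be the maximal block of consecutive periods around $H$ with price $\lambda_H$. Put $\mathcal X^-=\mathcal X\cap\mathcal T_k$ and $\mathcal X^+=\mathcal X\cap\mathcal T_{k+1}$. Moving $e_H$ in a feasible direction, with all other levels, generators and loads fixed, is a neutral deviation $v$. It changes the total injection over each of $\mathcal X^-$ and $\mathcal X^+$.

If no weak price exists, some $w$ replaces $v$. The levels at which the storage enters and leaves $\mathcal X^-$ are unchanged by $w$, since each is the initial level, a boundary level, or a level at which the price changes. So $w$ moves a generator or load in $\mathcal X^-$, whose bid must equal $\lambda_H$. By distinctness, no bid in $\mathcal X^+$ equals $\lambda_H$. Hence $w$ changes the level at the end of $\mathcal X^+$. This is possible only if $\mathcal X^+$ ends at $T$ and $\lambda_T=\lambda_{T+1}=0$, which is the stated exception.
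\end{proof}

For $K=2$, part (ii) contains Theorem~1 of \cite{Frolke}, whose proof uses the same division of $\mathcal X$. If the bids are distinct and nonzero, the equality $\lambda_H=\lambda_{H+1}$ is necessary and sufficient.

Theorem~\ref{thm:main}(a) also covers convex costs and concave utilities that are separable over participants and periods and finite on $\mathbb R$. Replace each generator, in each period, by two offers. The first has quantity $p^*_{gt}$, is priced at the left derivative of the cost at $p^*_{gt}$, and is accepted. The second has quantity $\overline P_{gt}-p^*_{gt}$, is priced at the right derivative, and is rejected. Treat the loads in the same way. The prices at which each participant is content with its dispatch do not change, so the resulting linear market has the same $\Lambda^*$ and $\Lambda'$. This market typically has tied bids, which the theorem allows.

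\section{Limits on Restoring Market Efficiency}\label{sec:restore}

Since $\Lambda^*\subseteq\Lambda'$, one may hope to avoid weak prices by selecting carefully. This section determines how well that can be done without knowing future bids.

\subsection{Pricing Rules and Proposed Method}

The market is \emph{$M$-bounded} if some $\lambda\in\Lambda^*$ has storage values $\rho$ as in Lemma~\ref{lem:kkt} with $0\le\rho_{st}\le M$ for all $s,t$. For one node and ideal storage this holds whenever all bids lie in $[0,M]$, because clipping prices to $[0,M]$ then preserves the optimality conditions.

\begin{definition}[Pricing rule]
A \emph{pricing rule} announces the nodal prices of interval $k$ as a measurable, possibly randomized, function of $M$, the intervals, the network, the storage parameters, and the bids and the dispatch $\x^*$ up to period $H_k$. It is a \emph{selection rule} if the announced vector always lies in $\Lambda'$.
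\end{definition}

A rule thus knows the optimal levels at the end of the current interval. Our upper bounds on $\LOC$ are achieved by selection rules, and our lower bounds on $\LOC$ hold for all pricing rules. Let $\oE=\max_s\oE_s$. A stretch is \emph{exposed} if it contains a boundary, and $Z$ denotes the number of exposed stretches of all storage systems.

Let $\mathcal D_k$ be the set of pairs $(\lambda,\rho)$, defined on periods $1,\dots,H_k$, that are locally optimal in these periods, have $0\le\rho\le M$, and satisfy \eqref{eq:link} for all $t<H_k$. For $k=K$ we also require \eqref{eq:link} at $t=T$. The polyhedron $\mathcal D_k$ is known at clearing $k$ and is nonempty in an $M$-bounded market. Every element of $\mathcal D_{k+1}$ restricts to an element of $\mathcal D_k$.

All our rules have the following form. At clearing $k$, choose $(\lambda^k,\rho^k)\in\mathcal D_k$ and announce the part of $\lambda^k$ that belongs to $\mathcal T_k$. Their performance is governed by the \emph{revisions}
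\[
\delta_{sk}=\rho^{k+1}_{sH_k}-\rho^k_{sH_k},\qquad k<K .
\]

\begin{lemma}\label{lem:revision}
Every rule of this form is a selection rule and satisfies
\[
\LOC\le\sum_{s,k}\phi_{sH_k}(\delta_{sk})\le\oE\sum_{s,k}|\delta_{sk}| .
\]
The profit of storage $s$ is at least $\sum_k e^*_{sH_k}\delta_{sk}$, and all other profits are non-negative.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:revision}.
\end{proof}

By \eqref{eq:link}, $\rho^k_{st}$ is constant over the periods $t\le H_k$ of a stretch $\sigma$ of $s$. We denote this constant by $z^k_\sigma$. Then
\begin{equation}\label{eq:z}
\delta_{sk}=z^{k+1}_\sigma-z^k_\sigma\qquad\text{if }H_k\in\sigma .
\end{equation}

\subsection{Two Market Intervals}

We first return to the model of \cite{Frolke}. The lower bounds for one node and one ideal storage use the following device. An \emph{anchor} at price $\beta\in[0,M]$ consists of a load of size $2\oE$ and utility $M$, served by a generator of capacity $4\oE$ and cost $\beta$. At price $\lambda_t$, this generator has lost opportunity cost $2\oE|\lambda_t-\beta|$. Replacing $\lambda_t$ by $\beta$ changes \eqref{eq:ideal} by at most that amount. Hence $\LOC$ is at least the sum \eqref{eq:ideal}, evaluated with $\beta$ as the price of the anchored period.

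\begin{theorem}\label{thm:two}
Consider one node, one ideal storage and $K=2$, and let $H=H_1$. Fix the bids and the dispatch of the first interval, with $\mathcal D_1\ne\emptyset$, and let $[\underline\lambda,\overline\lambda]$ be the range of $\lambda_H$ on $\mathcal D_1$. Take the worst case over all second intervals for which this dispatch extends to an optimal dispatch of an $M$-bounded market. The least worst-case value of $\EE\,\LOC$ over all pricing rules is
\begin{equation}\label{eq:two}
(\overline\lambda-\underline\lambda)\,\frac{e^*_H(\oE-e^*_H)}{\oE},
\end{equation}
and a deterministic selection rule attains it.
\end{theorem}
\begin{proof}
Put $\alpha=e^*_H/\oE$. Choose an element of $\mathcal D_1$ with $\rho^1_H=\alpha\underline\lambda+(1-\alpha)\overline\lambda$, and later any element of $\mathcal D_2$. Then $\rho^2_H\in[\underline\lambda,\overline\lambda]$. The convex function $u\mapsto\phi_H(u-\rho^1_H)$ equals \eqref{eq:two} at both ends of this range. Lemma~\ref{lem:revision} gives the upper bound.

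For the lower bound, let period $H+1$ contain an anchor at $\beta\in\{\underline\lambda,\overline\lambda\}$ and a further load of size $e^*_H$ and utility $M$, served by the storage. There are no other bids in the second interval. Extend an element of $\mathcal D_1$ with $\lambda_H=\beta$ by the constant price $\beta$. By Lemma~\ref{lem:kkt} these prices support the dispatch, so the dispatch is optimal and the market is $M$-bounded. Draw $\beta=\overline\lambda$ with probability $\alpha$. Whatever $\lambda_H$ is announced, the expected value of $\phi_H(\beta-\lambda_H)$ is at least
\[
\alpha(1-\alpha)\oE\,\big[(\overline\lambda-\lambda_H)^++(\lambda_H-\underline\lambda)^+\big]\ge\alpha(1-\alpha)\oE\,(\overline\lambda-\underline\lambda).\qedhere
\]
\end{proof}

Weak prices can therefore be avoided with certainty exactly when the storage ends the first interval empty or full, or when $\underline\lambda=\overline\lambda$. In Section~\ref{sec:example}, with the ideal storage and $M=12$, the best first price is $6$ and the worst-case cost is $4$.

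\subsection{Radial Networks}

A stretch of a seasonal storage contains many boundaries. On a radial network, their costs do not add up.

\begin{theorem}\label{thm:radial}
Consider $M$-bounded markets on radial networks.
\begin{enumerate}
\item[(a)] A deterministic selection rule guarantees $\LOC\le\frac12ZM\oE$.
\item[(b)] No pricing rule guarantees $\EE\,\LOC\le\gamma ZM\oE$ with a constant $\gamma<\frac12$, even for one node and one ideal storage.
\item[(c)] A deterministic selection rule guarantees cost recovery together with $\LOC\le ZM\oE$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) On a tree the line flows can be chosen independently, and a unit of flow from $i$ to $j$ earns $\lambda_{jt}-\lambda_{it}$. Each condition defining $\mathcal D_k$ therefore either bounds one coordinate or bounds one coordinate by a positive multiple of another. Such conditions are preserved by coordinatewise minima and maxima. The projection of $\mathcal D_k$ on $\rho$ is a polytope, so it has a least element $\underline\rho^k$ and a greatest element $\overline\rho^k$. In each fixed period, $\underline\rho^k$ is non-decreasing in $k$ and $\overline\rho^k$ is non-increasing.

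Choose $\rho^k=(\underline\rho^k+\overline\rho^k)/2$, with any matching $\lambda^k$. Let $\omega^k_\sigma\in[0,M]$ be the value of $\overline\rho^k-\underline\rho^k$ on the stretch $\sigma$. Monotonicity gives $|z^{k+1}_\sigma-z^k_\sigma|\le(\omega^k_\sigma-\omega^{k+1}_\sigma)/2$. By \eqref{eq:z}, the absolute revisions of each exposed stretch sum to at most $M/2$. Now apply Lemma~\ref{lem:revision}.

(b) Take $M=\oE=1$, an integer $J\ge1$ and $0<\varepsilon<1/2$. Let $T=2J+1$, with each period an interval. We construct a random market. Set $e_0=e^*_T=0$ and $e^*_{2j-1}=1/2$ for $j=1,\dots,J$. Draw each $e^*_{2j}$ independently and uniformly from $\{\varepsilon,1-\varepsilon\}$. Match every rise of the level by an offer of that size at cost $0$, and every fall by a load of that size with utility $1$. If no anchor has been placed before period $2j+1$, toss an independent fair coin, and on heads place an anchor at $\beta_j=1-e^*_{2j}$ in that period.

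There is at most one anchor. Its price, held constant over $\mathcal T$, supports the dispatch. If there is no anchor, the constant price $1/2$ does. So the dispatch is optimal, the market is $1$-bounded, and $Z=1$.

Condition on the event that no anchor is placed before period $2j+1$, which has probability $2^{1-j}$. The terms $t=2j-1$ and $t=2j$ of \eqref{eq:ideal}, with the anchored price substituted, have expected sum at least
\[
\tfrac12\,\EE\big[|\lambda_{2j}-\lambda_{2j-1}|+\phi_{2j}(\beta_j-\lambda_{2j})\big]\ge\tfrac12\,\EE\,\phi_{2j}(\beta_j-\lambda_{2j-1}),
\]
because $\phi_{2j}$ is $1$-Lipschitz. The price $\lambda_{2j-1}$ is independent of $e^*_{2j}$, so the right-hand side is at least
\[
\tfrac14(1-\varepsilon)\,\EE\big[(1-\varepsilon-\lambda_{2j-1})^++(\lambda_{2j-1}-\varepsilon)^+\big]\ge\tfrac14(1-\varepsilon)(1-2\varepsilon).
\]
Summing over $j$ gives $\EE\,\LOC\ge\frac12(1-2^{-J})(1-\varepsilon)(1-2\varepsilon)$. For each rule, some realization of the market satisfies the same bound, which tends to $1/2$ as $J\to\infty$ and $\varepsilon\to0$.

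(c) Choose $\rho^k=\underline\rho^k$. All revisions are non-negative, and those of one stretch sum to at most $M$. Both claims follow from Lemma~\ref{lem:revision}.
\end{proof}

The rules in (a) and (c) only require linear programming, since $\underline\rho^k$ and $\overline\rho^k$ minimize and maximize $\sum_{s,t}\rho_{st}$ on $\mathcal D_k$.

\subsection{Meshed Networks}

With loop flows, one bid can fix an average of several storage values without fixing any of them, and a least element need not exist. We use \emph{nested convex body chasing} instead. In this problem, a decreasing sequence of nonempty compact convex sets, contained in a known Euclidean ball of radius $a$ in $\mathbb R^d$, is revealed one set at a time. There is an online algorithm that picks a point in each set so that the (expected) Euclidean length of its path is at most $\kappa_d\,a$. One can take $\kappa_d=O(\sqrt{d\log 2d})$ by \cite{Bubeck}, and $\kappa_d=O(\sqrt d)$ by \cite{Chen}.\footnote{Sets with empty interior are handled by chasing their $\varepsilon$-neighborhoods and projecting back. This adds at most $2\varepsilon$ per step, and we use at most $K$ steps.}

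\begin{theorem}\label{thm:meshed}
Let $n,L\ge1$. Consider $M$-bounded markets on arbitrary networks, with at most $n$ storage systems and at most $L$ boundaries in each stretch.
\begin{enumerate}
\item[(a)] A selection rule guarantees
\[
\EE\,\LOC\le\min\big\{\tfrac12\sqrt L,\ 1+\kappa_{2n}\big\}\,ZM\oE=O\big(\sqrt{\min\{n,L\}}\big)\,ZM\oE .
\]
\item[(b)] For every pricing rule there is such a market, with ideal storage systems, in which
\[
\EE\,\LOC\ge\tfrac1{62}\sqrt{\min\{n,L\}}\;ZM\oE .
\]
\item[(c)] If $n\ge2$, no selection rule guarantees cost recovery, even for two periods and two ideal storage systems on a ring of four nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Index the coordinates of $[0,M]^Z$ by the exposed stretches. Let $\mathcal Q_k$ be the set of points of this cube that agree with the storage values of some element of $\mathcal D_k$ on all exposed stretches that have begun by period $H_k$. The other coordinates are free. These sets are nonempty polytopes with $\mathcal Q_{k+1}\subseteq\mathcal Q_k$. An exposed stretch has begun by $H_k$ exactly when it contains a boundary not later than $H_k$, so the constraints of $\mathcal Q_k$ are known at clearing $k$. We choose $z^k\in\mathcal Q_k$, and then an element of $\mathcal D_k$ that realizes it.

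\emph{The bound in terms of $L$.} Let $z^0$ be the center of the cube, and let $z^k$ be the Euclidean projection of $z^{k-1}$ on $\mathcal Q_k$. Free coordinates stay at $M/2$, so the rule need not know $Z$. Since $z^K\in\mathcal Q_k$,
\[
\|z^k-z^{k-1}\|_2^2\le\|z^{k-1}-z^K\|_2^2-\|z^k-z^K\|_2^2 .
\]
Summing over $k$ and using \eqref{eq:z} gives $\sum_{s,k}\delta_{sk}^2\le ZM^2/4$. There are at most $ZL$ pairs $(s,k)$. By the Cauchy--Schwarz inequality, $\sum_{s,k}|\delta_{sk}|\le\frac12\sqrt L\,ZM$, and Lemma~\ref{lem:revision} applies.

\emph{The bound in terms of $n$.} We may take $\kappa_d$ non-decreasing in $d$, and hence assume that there are exactly $n$ storage systems. Divide the clearings into phases. A phase that starts at clearing $k_0$ tracks the $n$ stretches containing $H_{k_0}$, and adds later exposed stretches as they begin. The first clearing that would raise their number above $2n$ starts the next phase. Exactly $n$ exposed stretches have begun at the first clearing, and more than $n$ begin between the starts of consecutive phases. There are thus at most $Z/n$ phases.

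Within a phase, assign the tracked stretches to the coordinates of $[0,M]^{2n}$ in order of appearance, and leave unassigned coordinates free. The projections of the sets $\mathcal Q_k$ then form a decreasing sequence in a ball of radius $M\sqrt{2n}/2$. Apply the chasing algorithm to it. The revisions at a boundary inside the phase are $n$ coordinates of one step, so their absolute sum is at most $\sqrt n$ times the length of that step. The expected total for the phase is at most $\sqrt n\,\kappa_{2n}M\sqrt{2n}/2\le\kappa_{2n}nM$. The boundary between two phases contributes at most $nM$. Altogether $\EE\sum_{s,k}|\delta_{sk}|\le(1+\kappa_{2n})ZM$, and Lemma~\ref{lem:revision} applies again.

\medskip
(b) Take $M=\oE=1$. Let $m=2^h-1$ be the largest number of this form with $m\le\min\{n,L\}$, so that $m+1>\min\{n,L\}/2$. Identify $1,\dots,m$ with the nonzero vectors of $\mathbb F_2^h$. Let $S$ be the real $0/1$ matrix whose entry $S_{ks}$ is the inner product of $k$ and $s$ modulo $2$, and let $\mathcal S_k=\{s:S_{ks}=1\}$. Each row has $(m+1)/2$ ones, and two distinct rows share $(m+1)/4$ of them. Hence
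\begin{equation}\label{eq:det}
SS^\top=\tfrac{m+1}4\,(I+\mathbf 1\mathbf 1^\top),\qquad |\det S|^{1/m}\ge\tfrac12\sqrt{m+1}.
\end{equation}
Revealing the rows of a Hadamard-type matrix one at a time is the idea of \cite[Lemma~5.4]{Bubeck}. We have to realize it in a market and keep the prices in a bounded range.

\emph{The network.} There is a hub $0$ with angle zero, storage nodes $1,\dots,m$, and $m$ feeder nodes. The hub is joined to every storage node by a line of susceptance $2m$ and limit $1$. Feeder $k$ is joined to every $s\in\mathcal S_k$ by a line of susceptance $1$ and limit $2$. Each storage node has an ideal storage of capacity $1$ and initial level $1/2$.

\emph{The bids.} There are $T=m+1$ periods, each an interval. Draw $z$ uniformly from $[1/4,3/4]^m$, and put $y=Sz$ and $\beta_k=y_k/|\mathcal S_k|$. The hub offers $2m$ units at cost $0$ in every period. Feeder $k$ offers $2|\mathcal S_k|$ units at cost $\beta_k$ in period $k+1$ only. In period $t$, node $s$ has a load with utility $1$ and size $1+S_{t-1,s}$, where $S_{0s}=0$. In period $T$ this size is increased by $1/2$.

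\emph{The dispatch.} Every hub line carries one unit. The lines of feeder $k$ carry one unit each in period $k+1$, and nothing otherwise. The storage systems are idle until they empty in period $T$, and all loads are served. These flows arise from the angle $-1/(2m)$ at all storage nodes and inactive feeders, and $1-1/(2m)$ at the active feeder.

Consider the constant prices $0$ at the hub, $z_s$ at node $s$, and $\beta_k$ at feeder $k$. They support all generators, loads and storage systems. The profit of the network in one period is $-\sum_i\theta_i\Delta_i$, where $\Delta_i=\sum_jY_{ij}(\lambda_i-\lambda_j)$. At each feeder $\Delta_i=0$, and at each storage node $\Delta_s\ge2m/4-m/2=0$. The hub lines impose $\theta_s\ge-1/(2m)$, so the given angles maximize this profit. The dispatch is therefore optimal and the market is $1$-bounded. Each storage has one stretch, with $m\le L$ boundaries, and $Z=m$.

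\emph{The cost of arbitrary prices.} Let $\lambda$ be the announced prices. In period $k+1$, the angle of feeder $k$ can be changed by $\pm1$ and the output of its generator by $\pm|\mathcal S_k|$ without leaving $\mathcal P$. This changes the joint profit of the network and that generator by $\pm(\sum_{s\in\mathcal S_k}\lambda_{s,k+1}-y_k)$. Adding the storage costs \eqref{eq:ideal} and using the triangle inequality,
\begin{equation}\label{eq:u}
\LOC\ge\sum_{k=1}^m\Big(\Big|y_k-\sum_{s\in\mathcal S_k}\lambda_{s,k+1}\Big|+\frac12\sum_{s=1}^m|\lambda_{s,k+1}-\lambda_{sk}|\Big)\ge\frac12\|u\|_1,
\end{equation}
where $u_k=y_k-\sum_{s\in\mathcal S_k}\lambda_{sk}$.

Fix the internal randomness of the rule. The prices of period $k$ then depend only on $y_1,\dots,y_{k-1}$. By Fubini's theorem, the triangular bijection $y\mapsto u$ preserves volume. The vector $y$ is uniform on a set of volume $V=2^{-m}|\det S|$, and the $\ell_1$-ball of radius $a$ has volume $(2a)^m/m!$. Hence
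\[
\Pr(\|u\|_1\le a)\le(a/a_0)^m,\qquad a_0=\tfrac12(m!\,V)^{1/m}.
\]
Using $(m!)^{1/m}\ge(m+1)/\mathrm e$ and \eqref{eq:det},
\[
\EE\|u\|_1\ge\int_0^{a_0}\big(1-(a/a_0)^m\big)\,da=\frac{m\,a_0}{m+1}\ge\frac{m\sqrt{m+1}}{8\mathrm e}.
\]
By \eqref{eq:u}, some $z$ gives $\EE\,\LOC\ge Z\sqrt{m+1}/(16\mathrm e)$. The claim follows from $16\sqrt2\,\mathrm e<62$.

\medskip
(c) Use the same construction with two storage nodes and a single feeder joined to both. This network is a ring. The hub lines have susceptance $4$, the storage systems start empty, and the hub offers four units at cost $0$ in both periods. All loads have utility $1$.

In period 1, the feeder offers four units at cost $1/2$ and each storage node has a load of $3/2$. Every line carries one unit, and each storage charges $1/2$. In period 2, the feeder has no offer. Node $s$ has a load of $5/2$ and an offer of two units at cost $z_s$, where $z=(1/4,3/4)$ or $z=(3/4,1/4)$. The load is met by one unit from the hub, one local unit and the storage. As in (b), the constant prices $0$, $z_s$ and $1/2$ support this dispatch, so it is optimal in both cases.

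Let $\lambda\in\Lambda'$. In period 1 the generator at the feeder is partly loaded, so its price is $1/2$. Its lines are below their limits, so $\Delta_i=0$ at the feeder. Thus $\lambda_{11}+\lambda_{21}=1$, and some storage $s$ pays $\lambda_{s1}\ge1/2$ before $z$ is known. In period 2 the partly loaded local generator forces $\lambda_{s2}=z_s$. If $z$ is drawn uniformly from its two values, then with probability $1/2$ this storage earns $(z_s-\lambda_{s1})/2\le-1/8$.
\end{proof}

In parts (b) and (c), the dispatch does not depend on $z$. These obstructions therefore remain if the operator is told the entire future dispatch in advance.

\section{Discussion \& Conclusion}\label{sec:conclusion}

We have replaced the sufficient condition of \cite{Frolke} by an exact one, in a model with many intervals, a DC network, and storage systems with losses and rate limits. When the optimal boundary levels are unique, the number of dimensions that splitting adds to the price set can be read from the storage schedules of a dispatch in the relative interior of the optimal set. If this number is positive, supporting prices form a null set among the clearing prices.

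Perfect knowledge of the storage levels is not enough to find them. For bounded, non-negative storage values, the resulting cost depends on the network. On a radial network it is at most $M\oE/2$ per exposed stretch, however many clearings the stretch spans, and this constant is optimal. Cost recovery can be ensured with twice that bound. On general networks the worst-case cost per exposed stretch grows as $\sqrt{\min\{n,L\}}$, and selecting among clearing prices cannot ensure cost recovery.

These bounds concern the worst case, and the networks in Theorem~\ref{thm:meshed}(b) have many loops and nodes of high degree. It remains to determine the cost on sparse networks. We have also assumed throughout that the boundary levels are optimal. When they are not, no prices support the dispatch, and the loss of welfare has to be studied together with the pricing error.

\appendix

\section{Nomenclature and Notations}

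\begin{center}
\begin{tabular}{ll}
$\mathcal T_k$, $H_k$, $\mathcal H$ & Interval $k$, its last period, and the set of boundaries\\
$\mathcal P$, $\mathcal P'$ & Feasible schedules, with free and with fixed boundary levels\\
$A\x$, $B\x$ & Nodal net injections and boundary levels\\
$\mathcal O$, $\x^*$ & Set of optimal dispatches, and the one implemented\\
$\Lambda^*$, $\Lambda'$ & Full-horizon and split-horizon price sets\\
$\lambda_{it}$, $\rho_{st}$ & Nodal price and value of stored energy\\
$\mathcal D_k$, $\delta_{sk}$ & Multipliers consistent with intervals $1,\dots,k$, and revisions\\
$M$, $\oE$ & Bound on storage values, and largest capacity\\
$Z$, $L$ & Number of exposed stretches, and bound on boundaries per stretch
\end{tabular}
\end{center}
Node and storage indices are dropped when there is only one of each. Euler's number is written $\mathrm e$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:kkt}}\label{ap:kkt}
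\begin{proof}
Both $\mathcal P$ and $\mathcal P'$ are products over the participants, so $\x^*$ maximizes $\pi_\lambda$ exactly when it maximizes each individual profit. For generators, loads and the network, this condition separates over periods.

For storage $s$, dualize \eqref{eq:dynamics} with multipliers $\rho_{st}$. After summation by parts, the Lagrangian is
\begin{equation}\label{eq:lagr}
\sum_{t\in\mathcal T}\psi_{st}(b^\rc_{st},b^\rd_{st})+\rho_{s1}e_{s0}+\sum_{t\in\mathcal T}(\rho_{s,t+1}-\rho_{st})\,e_{st}.
\end{equation}
It equals the profit on every schedule that satisfies \eqref{eq:dynamics}. By linear programming duality, the schedule in $\x^*$ is optimal exactly when, for some $\rho$, it maximizes \eqref{eq:lagr} subject to the remaining constraints. These constraints bound each variable separately. Maximization over $b^\rc_{st},b^\rd_{st}$ gives local optimality, and maximization over $e_{st}$ gives \eqref{eq:link}. In $\mathcal P'$ the levels with $t\in\mathcal H$ are fixed, so \eqref{eq:link} is absent for them.

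For an ideal storage, $\psi_{st}=(\rho_{st}-\lambda_{i(s)t})(b^\rc-b^\rd)$. If the first factor were nonzero, local optimality would force $|b^{\rc*}_{st}-b^{\rd*}_{st}|>\oE_s$, which is infeasible. Finally, at arbitrary prices, put $\rho_{st}=\lambda_{i(s)t}$ in \eqref{eq:lagr}. The first sum vanishes and the levels can be chosen independently, which gives \eqref{eq:ideal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{ap:rank}
\begin{proof}
The space $\mathcal V$ is a product over the participants. Its factor for storage $s$ consists of the variations that satisfy \eqref{eq:dynamics} with zero initial variation and that vanish on every variable at a bound in $\x^*$. In particular, the variation of the level vanishes at the end of every stretch, except possibly at $T$. Different stretches therefore vary independently, and they contain disjoint coordinates of $B\x$.

Fix a stretch $\sigma$ of $s$. Let $u_k$ be the total variation of $\eta^\rc_sb^\rc_{st}-b^\rd_{st}/\eta^\rd_s$ over $t\in\sigma\cap\mathcal T_k$, counted with sign. If $T\in\sigma$, subtract the variation of $e_{sT}$ from $u_K$. The levels before the last period of $\sigma$ are strictly between their bounds and impose no restriction. The attainable vectors $u$ are thus exactly those that vanish outside the flexible intervals and satisfy $\sum_ku_k=0$. They form a space of dimension $(f_\sigma-1)^+$.

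The variation of the level at a boundary $H_k\in\sigma$ is $\sum_{j\le k}u_j$. Every interval that meets $\sigma$, except possibly the last, ends at such a boundary. Together with $\sum_ku_k=0$, these partial sums determine $u$. So $\sigma$ contributes exactly $(f_\sigma-1)^+$ to $\dim B\mathcal V$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:revision}}\label{ap:revision}
\begin{proof}
Let $(\lambda,\rho)$ agree with $(\lambda^k,\rho^k)$ on $\mathcal T_k$ for each $k$. This pair is locally optimal in every period and satisfies \eqref{eq:link} for $t\notin\mathcal H$. By Lemma~\ref{lem:kkt}, $\lambda\in\Lambda'$. Generators, loads and the network maximize their profits, and these are non-negative because inactivity is feasible.

At a boundary,
\[
\rho_{s,H_k+1}-\rho_{sH_k}=\big(\rho^{k+1}_{s,H_k+1}-\rho^{k+1}_{sH_k}\big)+\delta_{sk},
\]
and $\phi_{sH_k}$ vanishes at the term in parentheses, by the definition of $\mathcal D_{k+1}$. By \eqref{eq:lagr} and local optimality, the lost opportunity cost of storage $s$ is at most $\sum_t\phi_{st}(\rho_{s,t+1}-\rho_{st})$. By subadditivity, this is at most $\sum_k\phi_{sH_k}(\delta_{sk})\le\oE\sum_k|\delta_{sk}|$.

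To bound the profit, evaluate \eqref{eq:lagr} at $\x^*$. Each $\psi_{st}$ is at least $\psi_{st}(0,0)=0$, and $\rho_{s1}e_{s0}\ge0$. Moreover, $\phi_{st}(u)=0$ implies $u\,e^*_{st}\ge0$. Using the decomposition above, the last sum in \eqref{eq:lagr} is at least $\sum_ke^*_{sH_k}\delta_{sk}$.
\end{proof}

\end{document}
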